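\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{Communication versus Queries for Local Search\\ on General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties hold functions $f_A$ and $f_B$ on a known connected graph with $n$ vertices and maximum degree $\Delta$, and want a local minimum of $f_A+f_B$. They can always simulate a query algorithm. We prove that on every graph of polylogarithmic degree, no randomized protocol improves on the worst-case query complexity by more than a polylogarithmic factor.

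Specifically, a protocol needs $\Omega(R/(\Delta\log^6 n))$ bits, where $R$ is the randomized query complexity of the graph. In $t$ rounds it needs $\Omega(D_t/(\Delta t^5\log n))$ bits, where $D_t$ is the deterministic query complexity in $t$ rounds. In these two bounds the values come from a set of integers that depends on the graph. They have $\mathrm{poly}(\Delta,\log n)$-bit descriptions but can be exponentially large.

For polynomially bounded integer values, we prove a lower bound of $\Omega(g/\log^2 g)$ on every graph with a $g\times g$ grid minor. This determines the communication complexity of local search on the two-dimensional grid, and on every planar graph, up to factors polylogarithmic in $n$.
\end{abstract}

\section{Introduction}

Many optimization methods stop at a solution that no small change improves. The standard abstraction has a graph $G=(V,E)$ of solutions and an objective $f:V\to\mathbb{R}$, and asks for a vertex with no neighbor of smaller value. In the query model, the cost is the number of evaluations of $f$.

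There are two basic strategies. One queries a separator and recurses on one side \cite{LTT89}. The other samples random vertices and descends from the best of them \cite{Ald83}. Br\^anzei, Panageas, and Paparas \cite{BPP26} analyzed both on general graphs when the queries come in $t$ rounds, and gave a lower bound that holds on every connected graph.

One reason to count rounds is that the objective is computed from data on other machines \cite{BL22}. Such machines can do more than answer queries. Each sees its whole share of the objective, and can send hashes, sketches, or any other summary of it. Babichenko, Dobzinski, and Nisan \cite{BDN19} modeled this by giving two parties functions $f_A$ and $f_B$ with $f=f_A+f_B$. They showed that the extra power does not help on the hypercube and on some other specific graphs.

We ask whether there is any geometry in which it does help. For graphs of small degree the answer is no, in the worst case and up to polylogarithmic factors. This holds with unlimited interaction and also with few rounds.

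\subsection{Examples}

\paragraph{Training on Split Data.} If a training set is divided between two sites, then the empirical loss of a model is the sum of two private losses. The vertices are the candidate models and the edges are the permitted updates.

\paragraph{Joint Decisions.} Two agents have private costs for a set of outcomes, such as allocations of goods. They want an outcome whose total cost cannot be lowered by one local change \cite{BDN19}.

\subsection{Staircases and the Power of Communication}

Query lower bounds usually hide a descending path, called a staircase, in a fixed background function. These instances can be easy for a protocol. For example, the hard family of \cite{BPP26} has $n$ members $f_v$. If the second party sends an $O(\log n)$-bit hash of $f_B$, then the first can tell which function $f_v-f_A$ matches it. More generally, hashing and binary search find a deviation from a fixed background, inside any given set of vertices, with $O(\log^2 n)$ bits.

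So the background must be noisy. The noise must hide the staircase from every short summary, and it must create no local minima of its own. We use positive noise with infinite mean. A bounded number of suitably coupled samples of it cancel exactly, and this will allow us to insert a staircase without the protocol noticing.

\subsection{Model}

The graph $G=(V,E)$ is connected and undirected, with $n\ge2$ vertices, maximum degree $\Delta$, and separation number $s$. We only use that $s$ is within a constant factor of the treewidth. We write $u\prec v$ if $f(u)<f(v)$, breaking ties by a fixed order of $V$.

\paragraph{Query Complexity.} Let $D_t(G)$ be the number of queries that a deterministic algorithm needs in $t$ rounds, and let $D(G)=\min_t D_t(G)$. Let $R(G)$ be the worst-case number of queries that a randomized algorithm needs, with unlimited rounds, to succeed with probability $9/10$ on every $f:V\to\mathbb{R}$.

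\paragraph{Communication Complexity.} Fix a finite \emph{value set} $\Lambda\subset\Z$ with \emph{word length} $\lambda=\lceil\log_2|\Lambda|\rceil\ge1$. Alice holds $f_A:V\to\Lambda$, Bob holds $f_B:V\to\Lambda$, and they share public coins. In each round both send a message, from a prefix-free set determined by the coins and the earlier rounds. Finally Alice outputs a vertex. On every input, it must be a local minimum of $f_A+f_B$ with probability at least $9/10$.

The cost of a protocol is the worst-case total number of bits, counted as at least $1$. Let $\CC_t(G,\Lambda)$ be the least cost in $t$ rounds, and let $\CC(G,\Lambda)=\min_t\CC_t(G,\Lambda)$. A query is simulated by exchanging two words, so
\begin{equation}\label{eq:trivial}
\CC(G,\Lambda)\le2\lambda\,R(G)\qquad\text{and}\qquad\CC_t(G,\Lambda)\le2\lambda\,D_t(G).
\end{equation}

\subsection{Our Results}

The main result is a converse to the first inequality in \eqref{eq:trivial}.

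\begin{theorem}\label{thm:main}
Every connected graph $G$ has a value set $\Lambda$ of word length $O(\Delta\log^4n)$ such that
\[\CC(G,\Lambda)=\Omega\!\left(\frac{R(G)}{\Delta\log^6n}\right).\]
\end{theorem}

The second inequality has a converse with exactly the same number of rounds.

\begin{theorem}\label{thm:rounds}
Every connected graph $G$ has a value set $\Lambda$ of word length $O(\log n)$ such that, for all $t\ge1$,
\[\CC_t(G,\Lambda)=\Omega\!\left(\frac{D_t(G)}{\Delta\,t^5\log n}\right).\]
\end{theorem}

The proof extracts a hierarchy of separators from the protocol. So when $t$ and $\Delta$ are polylogarithmic, the deterministic algorithm of \cite{BPP26}, run on a suitable hierarchy, is within a polylogarithmic factor of the best randomized $t$-round protocol.

The integers in these two value sets have short descriptions, but their magnitude can be $2^{\mathrm{poly}(n)}$. The next result uses polynomially bounded values, in the setting of \cite{BDN19}.

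\begin{theorem}\label{thm:grid}
There is an absolute constant $c$ such that, for $\Lambda=\{1,\dots,n^c\}$, every connected graph $G$ with a $g\times g$ grid minor, $g\ge2$, has $\CC(G,\Lambda)=\Omega(g/\log^2g)$.
\end{theorem}

On the $g\times g$ grid itself, divide and conquer uses $O(g\log g)$ bits.

\begin{corollary}\label{cor:all}
For $\Lambda=\{1,\dots,n^c\}$, every connected graph satisfies $D(G)\le(2\,\CC(G,\Lambda))^{O(1)}\log n$. If $G$ is planar, or excludes any fixed minor, then
\[\Omega\big(\Delta+s/\log^2(s+2)\big)\le\CC(G,\Lambda)\le O\big((\Delta+s)\log^2n\big).\]
\end{corollary}

Three questions remain open: whether the factor $\Delta$ in Theorems~\ref{thm:main} and~\ref{thm:rounds} can be removed, whether these theorems hold with polynomially bounded values, and what the tight tradeoff is when $t$ is a small power of $n$.

\section{Related Work}

\paragraph{Query Complexity.} Bounds for hypercubes and grids appear in \cite{Ald83,Aar06,Zha09,SY09}. On general graphs, lower bounds are known in terms of the separation number and of congestion \cite{SS04,BCR24}. Rounds were studied on grids in \cite{BL22}. On general graphs, \cite{BPP26} proved that $D_t(G)=O(tn^{1/t}(s\Delta)^{1-1/t})$ and gave a randomized lower bound of $\Omega(tn^{1/t}-t)$.

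\paragraph{Communication Complexity.} The closest work is \cite{BDN19}. It proves an $\Omega(\sqrt n)$ bound for the hypercube, for a grid of dimension $119$, and for a specific graph of degree $36$. It also proves polynomial bounds for odd graphs, for a graph of degree $4$, and for the $g\times g\times2$ grid. The proofs use lifting theorems \cite{GP14,GPW17} and embed copies of a gadget in the graph. We know of no earlier polynomial bound for a planar graph, and of no earlier theorem matching communication with queries on all bounded-degree graphs.

\paragraph{Techniques.} Conditional information and the Hellinger inequality \eqref{eq:pyth} come from \cite{BJKS04}. Our noise couplings are variants of Example 2.6 in \cite{PRWW17}. Comparing two inputs through a third that has two solutions is the idea behind the critical block sensitivity bounds of \cite{HN12,GP14}. Our staircases follow the unpredictable paths of \cite{BPP98,HM98}, which \cite{BM20} applied to stationary points in the plane. We also use R\"acke's tree \cite{Rac02}, the flow proof of Frostman's lemma, and region growing \cite{GVY96}. The alternating induction in Lemma~\ref{lem:round} is in the style of \cite{JRS03}. The main new tool is the Planting Lemma (Lemma~\ref{lem:plant}), which needs no gadget in the graph.

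\section{Algorithms}

We describe two query algorithms. Section~\ref{sec:lb} shows that protocols cannot do much better.

\subsection{Deterministic Algorithm}

\begin{definition}
A nonempty connected set $U\subseteq V$ is \emph{$(j,q)$-shatterable} if $j\ge1$ and there is a nonempty set $S(U)\subseteq U$ of size at most $q$ such that every component of $G[U\setminus S(U)]$ is $(j-1,q)$-shatterable. For $j=1$ this forces $S(U)=U$.
\end{definition}

Suppose $V$ is $(t,q)$-shatterable. Call $V$ the component of level $0$. The children of a component $U$ are the components of $G[U\setminus S(U)]$. The sets $S(U)$ partition $V$, and distinct components of one level are disjoint and nonadjacent. To \emph{open} $U$ is to query $S(U)$. The following is Algorithm 2 of \cite{BPP26}, for an arbitrary hierarchy.

\textbf{Algorithm 1.} In round $1$, open $V$. Let $v_i$ be the $\prec$-least vertex queried in the first $i$ rounds. In round $i+1$, open every level-$i$ component that contains a neighbor of $v_i$. Output $v_t$.

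\begin{lemma}\label{lem:det}
If $V$ is $(t,q)$-shatterable, then $D_t(G)\le t\Delta q$.
\end{lemma}
\begin{proof}
Each round makes at most $\Delta q$ queries.

If a component of level $i\ge1$ is opened, then so is its parent $U'$. This is clear for $i=1$. For $i\ge2$, the vertex $v_i$ has a neighbor in $U'$. Either $v_i=v_{i-1}$, or $v_i$ lies in an opened component of level $i-1$, which must then be $U'$. In both cases $U'$ is opened.

Let $v_t\in S(U)$ with $U$ of level $i$, and let $u\in S(U')$ be a neighbor of $v_t$, with $U'$ of level $j$. If $j\le i$, then $U'$ is $U$ or an ancestor of $U$, so it is opened. If $j>i$, then $v_j=v_t$, so $U'$ is opened in round $j+1$. Hence all neighbors of $v_t$ are queried, and $v_t$ is a local minimum.
\end{proof}

\subsection{Randomized Algorithm}

Let $\T$ be a tree with leaf set $V$ and at least one internal node. Each edge $e$ of $\T$ splits $V$ into two sides. Let $c(e)$ be the number of edges of $G$ between them.

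\begin{lemma}[R\"acke \cite{Rac02}]\label{lem:racke}
The tree $\T$ can be chosen with the following property. If a system of demands between vertices has total demand at most $c(e)$ across each edge $e$ of $\T$, then it can be routed fractionally in $G$ with load $O(\log^3n)$ on every edge.
\end{lemma}

Fix such a tree. For an internal node $x$, consider the maximum flow in $\T$ from $x$ to the leaves when each edge $e$ has capacity $c(e)^2$. Let $F$ be the largest such flow value over all $x$. The edge at a leaf $v$ has $c(e)=\deg(v)$, so $1\le F\le n^3$.

For each $x$, a minimum cut gives a partition $V_1,\dots,V_k$ of $V$, which we call the \emph{partition at $x$}. Each part lies in one component of $\T-x$. If $c_i$ edges of $G$ leave $V_i$, then $\sum_ic_i^2\le F$.

\textbf{Algorithm 2.} Start with $U=V$ and query any vertex $v$. While $|U|\ge2$, run the following stage.
\begin{enumerate}
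\item Choose an internal node $x$ such that each component of $\T-x$ contains at most half of $U$, and take the partition at $x$. For $u\in U\cap V_i$, let $\Gamma(u)$ be the set of vertices of $U\setminus V_i$ with a neighbor in $U\cap V_i$. The \emph{price} of $u$ is $c_i$. Call $u$ a \emph{portal} if it has a neighbor in $U\setminus V_i$.
\item If there are portals, query $\lceil\sqrt F\rceil$ of them, drawn independently with probability proportional to price. Replace $v$ by the $\prec$-least of these and $v$.
\item Query $\Gamma(v)$. If some $u\in\Gamma(v)$ has $u\prec v$, replace $v$ by $u$ and repeat this step.
\item Replace $U$ by $U\cap V_i$, where $V_i$ is the part containing $v$.
\end{enumerate}
When $|U|=1$, output $v$.

\begin{proposition}\label{prop:rand}
$R(G)=O(\sqrt F\log n)$.
\end{proposition}
\begin{proof}
Throughout, $v$ lies in $U$ and precedes every vertex outside $U$ that has a neighbor in $U$. This is because $v$ only decreases, and step 3 ends only when $v$ precedes all of $\Gamma(v)$. So the output is a local minimum. There are at most $\log_2n$ stages.

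An execution of step 3 costs at most the price of $v$, which is at most $\sqrt F$. The executions after the first take place at distinct portals that precede all the samples. The part $V_i$ has at most $c_i$ portals, so the total price of the portals is at most $F$. Lay the portals on a line in the order $\prec$, as intervals whose lengths are their prices. The samples correspond to uniform points, so the portals before the first sample have expected total price at most $F/(\lceil\sqrt F\rceil+1)$. Thus a stage costs $O(\sqrt F)$ in expectation. By Markov's inequality, stopping at ten times the bound on the expected total cost gives error at most $1/10$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

All three theorems use the same construction. Fix a set of $m$ \emph{coordinates}, partitioned into \emph{blocks} of size at most four. Define the noise distribution $\eta$ on the positive integers by
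\[\eta\big((3^j+1)/2\big)=2^{-j-1},\qquad j=0,1,2,\dots\]
Let $N=3^{\lceil\log_2(200m)\rceil}$ and $M=200mN$. Both are polynomial in $m$.

\begin{definition}[Patterns and the distributions $\D_\rho$]
A \emph{pattern} $\rho$ fixes some coordinates to values in $\{-1,0,1\}$ and leaves the others free. It defines a random vector $z\in\Z^m$ with independent blocks. Fixed coordinates take their values. In each block with free coordinates, a uniformly chosen free coordinate gets an independent sample of $\eta$, and the other free coordinates get $0$.

Let $a\in\Z_M^m$ be uniform and independent of $z$, and let $b=z-a\bmod M$. We write $\D_\rho$ for the law of $(a,b)$.
\end{definition}

\paragraph{Encodings.} Represent $a$ by $\hat a\in\{0,\dots,M-1\}^m$ and $b$ by $\hat b\in\{1-M,\dots,0\}^m$. A coordinate of $z$ exceeds $N$ with probability at most $1/(200m)$. Given $|z_i|\le N$, we have $\hat a_i+\hat b_i\ne z_i$ with probability at most $N/M$. So with probability at least $0.99$, all entries of $z$ are at most $N$ and $\hat a+\hat b=z$.

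An \emph{encoding} is an affine map $\Phi:\Z^m\to\Z^V$. Alice uses $f_A=\Phi(\hat a)$ and Bob uses $f_B=\Phi(\hat b)-\Phi(0)$, so that $f_A+f_B=\Phi(\hat a+\hat b)$. The \emph{value set of $\Phi$} consists of all values these two functions can take. A pattern \emph{has solution $v$} if $v$ is the only local minimum of $\Phi(z)$ for every possible $z$ with entries at most $N$.

Fix an encoding and a protocol of cost $C$ for its value set. Let $O_\rho$ be the law of the output under $\D_\rho$. If $\rho$ has a solution, the protocol outputs it with probability at least $0.89$. Hence, in total variation distance,
\begin{equation}\label{eq:far}
\TV(O_\rho,O_{\rho'})>1/2\quad\text{if $\rho$ and $\rho'$ have different solutions.}
\end{equation}

\paragraph{Advice and Weights.} Let $\Pi$ be the transcript, including the public coins. For each block $B$, the \emph{advice} $\omega_B$ consists of a fresh fair coin, together with $b_B$ on heads and $a_B$ on tails. The advice is used only in the analysis. It is independent of $z$. Given $\omega_B$, the shares $a_B$ and $b_B$ are independent, because one of them is constant. We write $I_\rho$ for mutual information under $\D_\rho$, and in this context reduce $z$ modulo $M$.

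Suppose the blocks are arranged in ordered groups. The \emph{weight} of a group $u$ is
\[w(u)=I_\rho(z_u;\Pi\mid\omega,z_{<u}),\]
where $z_{<u}$ is the restriction of $z$ to the earlier groups. By the chain rule, the weights sum to $I_\rho(z;\Pi\mid\omega)\le C$. If $P$ and $Q$ are sets of groups and all of $Q$ precedes all of $P$, then
\begin{equation}\label{eq:weights}
I_\rho(z_P;\Pi\mid\omega,z_Q)\le w(P):=\sum_{u\in P}w(u).
\end{equation}
This also follows from the chain rule: by independence, $I_\rho(z_u;\Pi\mid\omega,z_S)=I_\rho(z_u;\Pi,z_S\mid\omega)$ for $u\notin S$, and the right side increases with $S$.

\subsection{Properties of the Construction}

The first lemma would be false for noise with a finite mean, since an alternating sum of this form would keep the same mean.

\begin{lemma}[Cancellation Lemma]\label{lem:cancel}
Let the pattern $\rho'$ extend $\rho$, and let $\mu'$ and $\mu$ be the respective laws of one block of $z$. There are jointly distributed vectors $z^0,\dots,z^{256}$, each with law $\mu$, such that $z^0-z^1+z^2-\dots+z^{256}$ has law $\mu'$.
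\end{lemma}
\begin{proof}
The map $x\mapsto3x-1$ sends $(3^j+1)/2$ to $(3^{j+1}+1)/2$. Let $\zeta\sim\eta$, and let $(\zeta_1,\zeta_2)$ be the pair $(3\zeta-1,1)$ in random order. Then $\zeta_1,\zeta_2\sim\eta$ and
\begin{equation}\label{eq:id1}
\zeta=(\zeta_1-\zeta)+(\zeta_2-\zeta).
\end{equation}
Define $\eta^*((3^j+1)/2)=2\cdot3^{-j-1}$, so that $\eta^*\le2\eta$ pointwise. Let $\xi\sim\eta^*$, and let $(\xi_1,\xi_2,\xi_3)$ be the triple $(3\xi-1,1,1)$ in random order. Then each $\xi_i\sim\eta^*$ and
\begin{equation}\label{eq:id2}
1=(\xi_1-\xi)+(\xi_2-\xi)+(\xi_3-\xi).
\end{equation}

If the block has no free coordinate under $\rho$, there is nothing to prove. Otherwise write $z^0=c+\zeta e_i$, where $c$ holds the fixed values and $e_i$ is the unit vector of a random free coordinate. Independently draw $z'=c'+\zeta'e_{i'}$ from $\mu'$, omitting the second term if $\rho'$ fixes the whole block. Then $z'-z^0$ is the sum of $-\zeta e_i$, of $\zeta'e_{i'}$, and of at most four vectors $\pm e_j$ with $j$ free under $\rho$. By \eqref{eq:id1} and \eqref{eq:id2}, after adding $c$ to both terms of every difference, $z'-z^0$ is a sum of at most $2+2+12=16$ differences $u-u'$. In each of them, $u$ and $u'$ have a common law $\nu\le8\mu$.

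Write $\mu=\frac18\nu+\frac78\nu'$ with $\nu'$ a distribution. Form eight pairs: a uniformly chosen one is $(u,u')$, and the other seven are $(y,y)$ with $y\sim\nu'$. All sixteen entries have law $\mu$, and the eight differences sum to $u-u'$. So, padding with zero differences if needed, $z'-z^0$ is a sum of $128$ differences of vectors with law $\mu$.
\end{proof}

Fix a pattern $\rho$ and a set $Z$ of blocks, with complement $\bar Z$. Let $\tau=(\omega_{\bar Z},\Pi)$. Let $p_{x,y}$ be the law of $\tau$ when $a_Z=x$, $b_Z=y$, and the other blocks are drawn from $\D_\rho$. The inputs consistent with a transcript form a rectangle $\mathcal A_\Pi\times\mathcal B_\Pi$, where $\mathcal A_\Pi$ is the set of inputs on which Alice would send each of her messages in $\Pi$, given the coins and the earlier rounds. Therefore
\begin{equation}\label{eq:product}
p_{x,y}(\tau)=\pi(\tau)\,\alpha_\tau(x)\,\beta_\tau(y),\qquad\alpha_\tau(x)=\Pr\big[(x,a_{\bar Z})\in\mathcal A_\Pi\mid\omega_{\bar Z}\big].
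\end{equation}
Here $\beta_\tau$ is defined in the same way for Bob, and $\pi(\tau)$ is the probability of the advice and the coins.

The next lemma shows that a protocol which learns little about the noise on some blocks cannot notice when that noise is replaced by fixed values. It holds for every protocol, correct or not. Let $\kappa=2048$.

\begin{lemma}[Planting Lemma]\label{lem:plant}
Let $\rho'$ extend $\rho$ and agree with it outside a set of blocks $P\subseteq Z$. Let $J=I_\rho(z_P;\Pi\mid\omega,z_{Z\setminus P})$. One can couple $(a,b)\sim\D_\rho$ with a vector $d$ supported on $P$ so that $(a+d,b)$ and $(a,b+d)$ both have law $\D_{\rho'}$, and the following hold.
\begin{enumerate}[(a)]
\item Both $\epsilon^A=\E\,\TV(p_{a_Z,b_Z},p_{a_Z+d,b_Z})$ and $\epsilon^B=\E\,\TV(p_{a_Z,b_Z},p_{a_Z,b_Z+d})$ are at most $\kappa\sqrt J$.
\item The laws of $(a,b_{Z\setminus P},\tau)$ under $\rho$ and $\rho'$ are within distance $\epsilon^B$. The laws of $(b,a_{Z\setminus P},\tau)$ are within distance $\epsilon^A$.
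\end{enumerate}
In particular, taking $Z=P$, we get $\TV(O_\rho,O_{\rho'})\le\kappa\sqrt{I_\rho(z_P;\Pi\mid\omega)}$.
\end{lemma}
\begin{proof}
We use the Hellinger metric, given by $\Hel^2(p,p')=1-\sum_\tau\sqrt{p(\tau)p'(\tau)}$. It satisfies $\TV\le\sqrt2\,\Hel$, and $\Hel^2$ is at most the Kullback--Leibler divergence. For random laws $p,p'$, call $(\E\,\Hel^2(p,p'))^{1/2}$ their \emph{mean distance}. It satisfies the triangle inequality. By \eqref{eq:product} and $\sqrt{\beta_\tau(y)\beta_\tau(y')}\le(\beta_\tau(y)+\beta_\tau(y'))/2$,
\begin{equation}\label{eq:pyth}
\Hel^2(p_{x,y},p_{x',y})+\Hel^2(p_{x,y'},p_{x',y'})\le2\,\Hel^2(p_{x,y},p_{x',y'}).
\end{equation}

\emph{Step 1: One player moves.} Call a random pair $(x,y)$ \emph{typical} if it has the law of $(a_Z,b_Z)$. Suppose $(x,y)$ and $(x',y)$ are typical, $x=x'$ outside $P$, and the triples $(x_B,x'_B,y_B)$ are independent across blocks. We claim that $p_{x,y}$ and $p_{x',y}$ have mean distance at most $4\sqrt J$.

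Let $\bar p$ be the conditional law of $\tau$ given $(\omega_Z,z_{Z\setminus P})$. The advice $\omega_{\bar Z}$ is independent of $(\omega_Z,z_Z)$, so $J=I_\rho(z_P;\tau\mid\omega_Z,z_{Z\setminus P})$. This is the expected divergence of $p_{a_Z,b_Z}$ from $\bar p$. Hence these two laws have mean distance at most $\sqrt J$. The same holds for any typical pair whose advice is formed with independent coins.

Toss such coins. Let $x''$ equal $x'$ on the blocks with heads and $x$ on the blocks with tails. For every outcome of the coins, $(x'',y)$ is typical. The pairs $(x,y)$ and $(x'',y)$ have the same advice and the same sum outside $P$. So they have the same $\bar p$, and $p_{x,y}$ and $p_{x'',y}$ have mean distance at most $2\sqrt J$. With all coins reversed, the same argument applies to $(x'',y)$ and $(x',y)$. This proves the claim. By symmetry, it also holds when only Bob's share changes.

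\emph{Step 2: The players alternate.} Let $z^0=z_Z$. On the blocks of $P$, extend it to $z^0,\dots,z^{256}$ by Lemma~\ref{lem:cancel}, independently across blocks and independently of $a$. On $Z\setminus P$, let all $z^j$ equal $z^0$. Set $x^0=a_Z$, $y^0=b_Z$, and for $1\le j\le128$,
\[y^j=y^{j-1}+z^{2j-1}-z^{2j-2},\qquad x^j=x^{j-1}+z^{2j}-z^{2j-1}.\]
Then $x^{j-1}+y^j=z^{2j-1}$ and $x^j+y^j=z^{2j}$. Each $x^j$ is uniform and independent of $(z^0,\dots,z^{256})$, so all these pairs are typical. Applying Step 1 to the $256$ moves shows that $p_{x^0,y^0}$ and $p_{x^{128},y^{128}}$ have mean distance at most $1024\sqrt J$.

Let $d=x^{128}-x^0=-z^1+z^2-\dots+z^{256}$. Then $z+d$ has the law prescribed by $\rho'$. Each of $a$ and $b$ is uniform and independent of $(z,d)$, so $(a+d,b)$ and $(a,b+d)$ have law $\D_{\rho'}$. By \eqref{eq:pyth}, the mean distance between $p_{x^0,y^0}$ and $p_{x^0+d,y^0}$ is at most $1024\sqrt{2J}$. Hence $\epsilon^A\le\kappa\sqrt J$. Exchanging the players gives the same bound on $\epsilon^B$, with the same $d$.

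\emph{Step 3: The views.} Condition on $(a_Z,b_Z,d)$, which is independent of the blocks outside $Z$. Given $\tau$, the law of $a_{\bar Z}$ is its law given $\omega_{\bar Z}$ and the event $(a_Z,a_{\bar Z})\in\mathcal A_\Pi$. This does not depend on Bob's share on $Z$. So adding $d$ to $b$ moves the law of $(a_{\bar Z},\tau)$ by exactly $\TV(p_{a_Z,b_Z},p_{a_Z,b_Z+d})$, and leaves $a_Z$ and $b_{Z\setminus P}$ unchanged. Averaging gives the first half of (b), and the second half is symmetric. The last assertion holds because the output is a function of $(a,\Pi)$.
\end{proof}

\subsection{Lower Bound for Grid Minors}

We begin with grids. The proof for general graphs reuses the next two lemmas. A \emph{staircase} is a lattice path of $T\ge1$ steps from the origin, each going east or north. The \emph{level} of a point $p=(x,y)$ is $|p|=x+y$. Let $L=\lfloor\log_2T\rfloor+1$ and $\varepsilon=4L^2/T$.

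\begin{lemma}\label{lem:stair}
There is a random pair of staircases $(X,Y)$, with the same law as $(Y,X)$, such that given $X$:
\begin{enumerate}[(a)]
\item each lattice edge not in $X$ belongs to $Y$ with probability at most $\varepsilon$;
\item each point is the endpoint of $Y$ with probability at most $\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give each dyadic interval $\{k2^j+1,\dots,(k+1)2^j\}$ with $0\le j<L$ an independent uniform variable in $[0,1]$. Let $u_i$ be the average of the $L$ variables whose intervals contain $i$. Let $X$ have first coordinate $\lfloor u_1+\dots+u_i\rfloor$ at level $i$. Choose $i_0\in\{0,\dots,T-1\}$ uniformly, and obtain $Y$ by resampling the variables of all intervals that start after $i_0$. The pair is exchangeable, and the two staircases agree up to level $i_0$.

For $i>i_0$, the set $\{i_0+1,\dots,i\}$ contains a dyadic interval of length at least $(i-i_0)/4$. Condition on everything except its resampled variable. Then the $i$th partial sum for $Y$ is uniform on an interval of length at least $(i-i_0)/(4L)$. So every point $p$ of level $i$ satisfies
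\[\Pr[\,i_0<i\text{ and }p\in Y\mid X\,]\le\frac1T\sum_{k=1}^{T}\frac{4L}{k}\le\varepsilon.\]
An edge ending at level $i$ can be in $Y\setminus X$ only if $i_0<i$, which gives (a). Since $i_0<T$ always, (b) follows too.
\end{proof}

\begin{lemma}\label{lem:two}
Suppose each staircase $X$ is assigned a pattern $\rho_X$ that has a solution, and these patterns agree on the coordinates they fix in common. Suppose that for the pair in Lemma~\ref{lem:stair}:
\begin{enumerate}[(i)]
\item the solutions of $\rho_X$ and $\rho_Y$ differ with probability at least $1/2$;
\item given $X$, each block has probability at most $\sigma$ of containing a coordinate fixed by $\rho_Y$ but not by $\rho_X$.
\end{enumerate}
Then $C=\Omega(1/\sigma)$.
\end{lemma}
\begin{proof}
Let $P$ be the set of blocks where $\rho_X\cup\rho_Y$ differs from $\rho_X$. Let $w_X$ be the weights of the blocks under $\rho_X$, in any fixed order. By (ii), $\E\,w_X(P)\le\sigma C$. We use, in turn, \eqref{eq:far} with (i), the triangle inequality with exchangeability, and Lemma~\ref{lem:plant} with \eqref{eq:weights}:
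\[\tfrac14\le\E\,\TV(O_{\rho_X},O_{\rho_Y})\le2\,\E\,\TV(O_{\rho_X},O_{\rho_X\cup\rho_Y})\le2\kappa\,\E\sqrt{w_X(P)}\le2\kappa\sqrt{\sigma C}.\qedhere\]
\end{proof}

\textbf{Theorem~\ref{thm:grid} (restated).} \emph{If $G$ is connected and has a $g\times g$ grid minor, $g\ge2$, then $\CC(G,\{1,\dots,n^c\})=\Omega(g/\log^2g)$.}

\begin{proof}
We may assume $g$ is large. Let $h=\lfloor(g-2)/3\rfloor$ and $T=\lfloor(h-9)/3\rfloor$.

\emph{The graph.} Let $H$ have two adjacent vertices $p^-,p^+$ for each $p\in\{0,\dots,h\}^2$. Join $q^+$ to $p^-$ whenever $q$ is a \emph{predecessor} of $p$, that is, $p-q\in\{(1,0),(0,1)\}$. The $g\times g$ grid contains a subdivision of $H$. Indeed, relative to the point $3p$, place $p^-$ at $(0,0)$ and $p^+$ at $(1,1)$, and join them through $(1,0)$. Route the outgoing edges through $(2,1),(2,0)$ and through $(1,2),(0,2)$. Thus $H$ is a minor of $G$. Since $H$ has maximum degree three, $G$ contains a subdivision of $H$.

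\emph{The blocks.} The \emph{class} of $(x,y)$ is $x+2y\bmod5$. The blocks are the sets $\{p+(-i,i):0\le i\le3\}$ that lie in $\{1,\dots,h\}^2$ and have $p$ of class $1$. The coordinates are the points of these blocks. Every point of nonzero class in $\{4,\dots,h-3\}^2$ is a coordinate.

\emph{The patterns.} Turn a staircase $X$ into a monotone path $\tilde X$ as follows. Begin with a fixed monotone path from the origin to $(6,5)$, which has class $1$. Replace each east step of $X$ by east, east, east, north. Replace each north step by north, east, north. These moves visit the classes $2,3,4,1$ and $3,4,1$, and have displacements $(3,1)$ and $(1,2)$. So every point of $\tilde X$ after the initial path is a coordinate. Let $\rho_X$ fix the coordinates on $\tilde X$ to $-1$.

\emph{The encoding.} For a point $p$ that is not a coordinate, set $z_p=-1$ if $p$ is on the initial path, and $z_p=0$ otherwise. Define $f$ on $H$ by
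\[f(p^-)=(2|p|+1)(1+2z_p),\qquad f(p^+)=(2|p|+2)(1+2z_p).\]
Adjacent vertices get values of different parity. Under $\rho_X$, we have $z_p=-1$ on $\tilde X$ and $z_p\ge0$ elsewhere, and $f$ strictly decreases along $\tilde X$.

Let $p\notin\tilde X$. Then $f(p^-)<f(p^+)$. Moreover, $p$ has a predecessor $q$ with $z_q\le0$. If $p$ is on an axis, its predecessor is not a coordinate. Otherwise, if both predecessors are coordinates, then they lie in the same block, and a block has at most one positive entry. Hence $f(q^+)\le2|p|<f(p^-)$. So the only local minimum in $H$ is $p^+$ for the endpoint $p$ of $\tilde X$.

We extend $f$ to $G$ by interpolation, as in \cite{BDN19}. A branch vertex $u$ gets the value $nf(u)$. The $i$th interior vertex of the path from $u$ to $u'$ gets $(n-i)f(u)+if(u')$, so the values along that path are strictly monotone. Attach the remaining vertices by a forest rooted in the subdivision, and give each the value of its parent plus one. This creates no new local minima. The resulting map $\Phi$ is affine and its value set has magnitude $n^{O(1)}$. Adding a constant to both inputs puts them in $\{1,\dots,n^c\}$.

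Staircases with different endpoints have different solutions. Each block meets the replacements of $O(1)$ lattice edges. So Lemma~\ref{lem:two} applies with $\sigma=O(\varepsilon)$, and $C=\Omega(T/\log^2T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $v$ have neighbors $u_1,\dots,u_\Delta$, and let the players hold $x,y\in\{0,1\}^\Delta$. Set $f(v)=-3$, $f(u_i)=-2x_i-2y_i$, and $f(u)=\dist(v,u)$ elsewhere. If $x$ and $y$ are disjoint, then $v$ is the only local minimum. Otherwise $v$ is not a local minimum. After shifting the values, the disjointness bound \cite{KS92} gives $\CC(G,\Lambda)=\Omega(\Delta)$.

Every graph has a grid minor of side $\Omega(s^{c'})$ for an absolute constant $c'>0$ \cite{CC16}. If it excludes a fixed minor, it has one of side $\Omega(s)$ \cite{DH08}. Both claims now follow from Theorem~\ref{thm:grid}, inequality \eqref{eq:trivial}, and the divide-and-conquer bound $D(G)=O((s+\Delta)\log n)$ \cite{SS04}.
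\end{proof}

\subsection{Lower Bound for Unlimited Rounds}

We next draw a grid of side about $\sqrt F$ in $G$, allowing its edges to overlap. Lemma~\ref{lem:two} tolerates the overlaps.

\textbf{Theorem~\ref{thm:main} (restated).} \emph{Every connected graph $G$ has a value set $\Lambda$ of word length $O(\Delta\log^4n)$ with $\CC(G,\Lambda)=\Omega(R(G)/(\Delta\log^6n))$.}

\begin{proof}
By Proposition~\ref{prop:rand}, it suffices to prove $C=\Omega(\sqrt F/(\Delta\log^5n))$. Let $h$ be the largest power of two with $h^2\le F$, and let $T=h-1$. We may assume $T\ge1$ and $12\Delta\varepsilon\le1/2$. Otherwise $\sqrt F=O(\Delta\log^2n)$, and $C\ge1$ suffices.

\emph{Placing the grid.} Order the points of $\{0,\dots,T\}^2$ recursively, one quadrant after another. An interval of $k$ points in this order is a disjoint union of dyadic squares, at most six of each side $2^j\le\sqrt k$. Their sides sum to at most $12\sqrt k$. So at most $48\sqrt k$ grid edges leave the interval, and it has at most $12\sqrt k$ points of level $T$.

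Take an integral flow of value $F$ in $\T$ from a node $x$ attaining the maximum. List the leaves in depth-first order from $x$. Assign the grid points to them in order, giving each leaf as many points as it receives units of flow, until the points run out. Call this map $\phi$. For each edge $e$ of $\T$, the points mapped to the side away from $x$ form an interval of size at most $c(e)^2$. In particular, each vertex receives at most $12\Delta$ points of level $T$.

Create a unit demand between $\phi(q)$ and $\phi(p)$ for each grid edge $qp$. At most $48c(e)$ demands cross $e$. By Lemma~\ref{lem:racke} they can be routed fractionally with load $O(\log^3n)$. Choose one simple path for each demand independently from this routing. By the Chernoff bound, some choice still has load $O(\log^3n)$ on every edge. Then each vertex lies on at most $\gamma=O(\Delta\log^3n)$ chosen paths of positive length.

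\emph{The encoding.} Let $r=\phi(0,0)$. Give every vertex $v$ the \emph{default label} $Tn+\dist(r,v)$. For each grid edge from level $j-1$ to level $j\le T$, give the $i$th vertex after the start of its path the additional label $(T-j+1)n-i$, where $1\le i<n$. A vertex has at most $\gamma+1$ labels, all positive. The coordinates are the pairs $(v,\ell)$ with $\ell$ a label of $v$, each in its own block. Define
\[\Phi(z)(v)=\sum_{\ell}(N+1)^\ell\,z_{v,\ell}.\]
The value set has size at most $2nM^{\gamma+1}$, so its word length is $O(\Delta\log^4n)$.

\emph{The patterns.} For a staircase $X$, let $\ell_X(v)$ be the least of the default label of $v$ and the labels it gets from edges of $X$. The paths of $X$ form a walk from $r$ along which the labels strictly decrease. So every vertex of the walk, except its end, has a neighbor with smaller $\ell_X$: the vertex after its last occurrence. Every vertex off the walk has such a neighbor closer to $r$.

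Let $\rho_X$ fix $z_{v,\ell}=0$ for all $\ell>\ell_X(v)$. When the free coordinates lie in $[1,N]$,
\[(N+1)^{\ell_X(v)}\le\Phi(z)(v)<(N+1)^{\ell_X(v)+1}.\]
So $\rho_X$ has as its solution the image under $\phi$ of the endpoint of $X$.

By Lemma~\ref{lem:stair}(b), the solutions of $\rho_X$ and $\rho_Y$ coincide with probability at most $12\Delta\varepsilon\le1/2$. If $(v,\ell)$ is fixed by $\rho_Y$ but not by $\rho_X$, then $\ell_Y(v)<\ell_X(v)$, so $v$ gets a label from an edge of $Y\setminus X$. Given $X$, this has probability at most $\gamma\varepsilon$. Lemma~\ref{lem:two} gives $C=\Omega(1/(\gamma\varepsilon))=\Omega(\sqrt F/(\Delta\log^5n))$.
\end{proof}

\subsection{Lower Bound for $t$ Rounds}

We now plant a path in $t+1$ pieces. The next lemma gives a condition under which the protocol advances by at most one piece per round. In this subsection every block is a single coordinate.

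\begin{lemma}[Round Lemma]\label{lem:round}
Suppose the protocol has $t$ rounds. Let $\rho_0,\dots,\rho_{t+1}$ be patterns, where $\rho_j$ extends $\rho_{j-1}$ by fixing a new set of coordinates $P_j$. Let
\[J_j=I_{\rho_{j-1}}\big(z_{P_{j+1}\cup\dots\cup P_{t+1}};\Pi\mid\omega,z_{P_j}\big).\]
Then $\TV(O_{\rho_t},O_{\rho_{t+1}})\le\kappa\sum_{j=1}^t\sqrt{J_j}$.
\end{lemma}
\begin{proof}
Let $Z=P_1\cup\dots\cup P_{t+1}$. All the patterns agree outside $Z$, so they share the functions $\alpha$ and $\beta$ of \eqref{eq:product}. Let $\tau_j$ be $\tau$ for the protocol stopped after $j$ rounds. Let $d_j$ equal $\rho_j-a-b$ on $P_j$ and zero elsewhere. When Lemma~\ref{lem:plant} is used to fix $P_j$, its vector $d$ must be $d_j$. For $0\le j\le t$, define
\[\Psi^A_j=\max\left\{0,\ 1-\frac{\alpha_{\tau_j}(a_Z+d_{j+1})}{\alpha_{\tau_j}(a_Z)}\right\}\in[0,1],\qquad\epsilon^A_j=\E_{\rho_j}\Psi^A_j.\]
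Define $\Psi^B_j$ and $\epsilon^B_j$ symmetrically. By \eqref{eq:product}, for the protocol stopped after $j$ rounds,
\begin{equation}\label{eq:psi}
\E[\Psi^A_j\mid a_Z,b_Z]=\TV(p_{a_Z,b_Z},\,p_{a_Z+d_{j+1},b_Z}).
\end{equation}
So $\epsilon^A_j$ and $\epsilon^B_j$ are the quantities of Lemma~\ref{lem:plant} for that protocol and the pair $\rho_j,\rho_{j+1}$. Before any message is sent, $\alpha=\beta=1$, so $\epsilon^A_0=\epsilon^B_0=0$.

Let $j\ge1$. The function $\alpha_{\tau_j}$ does not depend on Bob's message in round $j$, and Alice's message in that round is determined by $a$ and $\tau_{j-1}$. Hence $\Psi^A_j$ is a function of $(a,b_{P_{j+1}},\tau_{j-1})$. Lemma~\ref{lem:plant}(b), for $j-1$ rounds and the pair $\rho_{j-1},\rho_j$, gives
\[\epsilon^A_j\le\epsilon^B_{j-1}+\E_{\rho_{j-1}}\Psi^A_j.\]
To bound the last term, apply \eqref{eq:psi} and Lemma~\ref{lem:plant}(a) to $\rho_{j-1}$ and its extension to $P_{j+1}$ alone. A partial transcript carries no more information than $\Pi$, so
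\[\E_{\rho_{j-1}}\Psi^A_j\le\kappa\sqrt{I_{\rho_{j-1}}(z_{P_{j+1}};\Pi\mid\omega,z_{Z\setminus P_{j+1}})}\le\kappa\sqrt{J_j}.\]
The second inequality is the chain rule, since $z$ is constant on $P_1,\dots,P_{j-1}$. Thus $\epsilon^A_j\le\epsilon^B_{j-1}+\kappa\sqrt{J_j}$, and likewise $\epsilon^B_j\le\epsilon^A_{j-1}+\kappa\sqrt{J_j}$. Finally, $\TV(O_{\rho_t},O_{\rho_{t+1}})\le\epsilon^B_t$ by Lemma~\ref{lem:plant}(b).
\end{proof}

We will group the coordinates by vertex, so that an order of $V$ defines weights on vertices. To bound $J_j$ by \eqref{eq:weights}, the piece $P_j$ must precede the later pieces in this order. But the pieces are chosen using the weights. We therefore build the order and the separator together, which is possible because the weight of a vertex depends only on the vertices listed before it. The weight of a path counts all its vertices, including both ends. Set
\[\delta=\frac1{16\kappa^2t^3},\qquad\theta=\frac{\ln(n+2)}\delta,\qquad q=1+2\theta tC=O(t^4C\log n).\]

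\begin{lemma}[Carving Lemma]\label{lem:carve}
Let $\rho$ be a pattern, let $r\in U\subseteq V$, and let $W:V\to\mathbb{R}_{\ge0}$ have total at most $(t-1)C$. Suppose every vertex of $U$ is joined to $r$ by a path in $U$ of $W$-weight at most $\delta$. Then there are an order of $V$, with weights $w$ under $\rho$, and a set $S\subseteq U$ with $r\in S$ and $|S|\le q$, such that the following holds. Each component $U'$ of $G[U\setminus S]$ has a vertex $r'$ and a path $P\subseteq U\setminus U'$ from $r$ to a neighbor of $r'$, where:
\begin{enumerate}[(a)]
\item $W(P)\le\delta$, and all of $P$ precedes all of $U'$;
\item every vertex of $U'$ is joined to $r'$ by a path in $U'$ of $(W+w)$-weight at most $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{length} $\ell(u)=W(u)+w(u)$ is known once $u$ is listed. In any order, the lengths sum to at most $tC$. List $r$ first, put it in $S$, and delete it. Then proceed in phases. Between phases, the listed vertices are exactly the deleted ones.

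While some vertex of $U$ remains, take a path in $U$ from $r$ to it of $W$-weight at most $\delta$. Let $r'$ be the first remaining vertex on this path, and let $P$ be the part before $r'$. Run Dijkstra's algorithm from $r'$ in the remaining part of $G[U]$. List $r'$ at the start, and list every other vertex as soon as one of its neighbors is settled. For $x\ge0$, let $B(x)$ be the set of vertices reachable from $r'$ by a path of length at most $x$. Let $S(x)$ be the set of remaining vertices outside $B(x)$ that equal $r'$ or have a neighbor in $B(x)$. At radius $x$, the phase has listed exactly $B(x)\cup S(x)$.

A vertex $u$ belongs to $S(y)$ for an interval of radii $y$ of length at most $\ell(u)$. Therefore
\[\vol(x):=\frac{tC}n+\int_0^x|S(y)|\,dy\ \le\ \frac{tC}n+\ell\big(B(x)\cup S(x)\big)\ \le\ (n+1)\vol(0).\]
Stop at the least $x$ with $|S(x)|\le\theta\,\vol(x)$. Until then $\ln\vol$ grows at rate more than $\theta$, so $x<\delta$. Add $S(x)$ to $S$, and delete $B(x)\cup S(x)$. After the last phase, list $V\setminus U$.

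Each phase deletes $r'$, so there are at most $n$ phases. They delete disjoint sets, so $|S|\le1+\theta(tC+tC)=q$. The nonempty sets $B(x)$ at which the phases stop are connected and pairwise nonadjacent. Hence they are the components of $G[U\setminus S]$. Property (a) holds because $P$ was deleted before the phase began. Property (b) holds because $x<\delta$.
\end{proof}

\textbf{Theorem~\ref{thm:rounds} (restated).} \emph{Every connected graph $G$ has a value set $\Lambda$ of word length $O(\log n)$ with $\CC_t(G,\Lambda)=\Omega(D_t(G)/(\Delta t^5\log n))$ for all $t\ge1$.}

\begin{proof}
\emph{The encoding.} Fix a vertex $r_0$, and let $k=\lceil\log_2n\rceil$. The coordinates are the pairs $(v,i)$ with $0\le i\le k$. With $K=4nN$, define
\[\Phi(z)(v)=K^{1+\dist(r_0,v)}\,z_{v,0}+\sum_{i=1}^k2^{i-1}z_{v,i}.\]
The value set has size $O(n^2M^2)=n^{O(1)}$ and does not depend on $t$.

A simple path $u_1,u_2,\dots$ starting at $r_0$ defines a pattern. At $u_j$, it fixes coordinate $0$ to zero and the other coordinates to the binary digits of $n-j$. Then $u_j$ has value $n-j<K$. When the free coordinates lie in $[1,N]$, a vertex off the path at distance $i$ from $r_0$ has value in $[K^{i+1},K^{i+2})$. Its neighbors closer to $r_0$ therefore have smaller values. So the pattern has the last vertex of the path as its solution.

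\emph{The path.} We claim that $V$ is $(t,q)$-shatterable. Suppose it is not. Let $U_0=V$ and $W_0=0$, and let $\rho_0$ be the empty pattern. For $j=1,\dots,t$, apply Lemma~\ref{lem:carve} to $\rho_{j-1}$, $r_{j-1}$, $U_{j-1}$, and $W_{j-1}$. Call the resulting weights $w_j$, and set $W_j=W_{j-1}+w_j$.

By induction, $U_{j-1}$ is not $(t-j+1,q)$-shatterable. So some component $U_j$ given by the lemma is not $(t-j,q)$-shatterable. Let $r_j$ and $P_j$ be its vertex and its path. Since $P_j\subseteq U_{j-1}\setminus U_j$, the concatenation $P_1\cdots P_j$ is a nonempty simple path from $r_0$. Let $\rho_j$ be its pattern. Property (b) and $W_j(V)\le jC$ supply the hypotheses for the next step. Finally, let $P_{t+1}=\{r_t\}$, and let $\rho_{t+1}$ be the pattern of $P_1\cdots P_{t+1}$.

\emph{The contradiction.} We have $W_{i-1}(P_i)\le\delta$ for all $i$, by property (a) for $i\le t$ and by property (b) for $i=t+1$. For $i>j$, this gives $w_j(P_i)\le\delta$. Also $P_i\subseteq U_j$, so $P_j$ precedes $P_i$ in the $j$th order. Identifying vertices with their coordinates, \eqref{eq:weights} gives $J_j\le t\delta$. By Lemma~\ref{lem:round},
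\[\TV(O_{\rho_t},O_{\rho_{t+1}})\le\kappa t\sqrt{t\delta}=1/4.\]
The two patterns have different solutions, which contradicts \eqref{eq:far}.

So $V$ is $(t,q)$-shatterable, and Lemma~\ref{lem:det} gives $D_t(G)\le t\Delta q=O(\Delta t^5C\log n)$.
\end{proof}

\section*{Methodology}

This paper was written by an AI model, taking \cite{BPP26} as its starting point. The proofs have not been refereed or machine-checked. Apart from textbook facts, the only external result used in the three theorems is Lemma~\ref{lem:racke}, which is needed for Theorem~\ref{thm:main}.

\end{document}
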